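# Personalized Federated Learning with an Unknown Hypernetwork: The Optimal Sample Exponent in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A hypernetwork generates the models of all clients from $k$-dimensional embeddings. Known generalization bounds say that about $k$ examples per client suffice, but they assume that a nonconvex training problem is solved exactly. We ask how many examples an efficient algorithm needs.

We give one convex training procedure, *pFedSoS*, that competes with every $L$-Lipschitz hypernetwork with Gaussian embeddings, whatever its depth and width. It is told neither the hypernetwork nor its architecture. In the denoising model, fix an integer $D\ge2$ and a target error between $L^2/(D+1)$ and $L^2/D$. Linear sharing methods such as PCA need $\Omega(k^D)$ examples per client. For every $\eta>0$, pFedSoS needs $O(k^{D/2+\eta})$ and runs in polynomial time. Under the tensor PCA conjecture, no polynomial-time algorithm succeeds with $k^{D/2-\eta}$, even if it knows the hypernetwork. The upper bounds extend to agnostic convex learning, and to polynomial hypernetworks with arbitrary embeddings.

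## 1. Introduction

Personalized federated learning trains a separate model for each client, and uses the other clients to make up for scarce local data. Shamsian et al. (2021) do this with a hypernetwork $h$, which maps a client embedding $v\in\mathbb R^k$ to a model $h(v)\in\mathbb R^d$. They prove that a linear hypernetwork performs PCA when the designs are orthonormal. They also prove that, given enough clients, a Lipschitz hypernetwork generalizes from $\tilde O(k)$ examples per client. On this basis they propose to view a nonlinear hypernetwork as a nonlinear form of PCA denoising.

This leaves open whether an efficient algorithm can profit from the nonlinearity. The range of $h$ may span far more than $k$ dimensions, so PCA is wasteful. Covering the range takes exponentially many points, so clustering is too slow. Minimizing jointly over $h$ and the embeddings is a nonconvex problem.

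In this work we determine how much of the benefit is available in polynomial time. The number of examples per client drops to the square root of what linear sharing needs, and under a standard conjecture it drops no further. Table 1 states the result.

| Method | Examples per client |
|---|---|
| Linear sharing | $\Omega(k^{D})$ |
| **pFedSoS, polynomial time** | $O(k^{D/2+\eta})$ |
| Any polynomial-time method, under Conjecture 1 | more than $k^{D/2-\eta}$ |

*Table 1. Denoising with an $L$-Lipschitz hypernetwork, at mean squared error between $L^2/(D+1)$ and $L^2/D$ (Theorem 4).*

The server never fits a hypernetwork. It learns a regularizer, described by a sum-of-squares polynomial, and the hypernetwork appears only in the analysis.

Our contributions are: (1) a convex training procedure with an oracle inequality for novel clients from an arbitrary population; (2) a bound on Gaussian tensors with arbitrary covariance, which gives the exponent $D/2$ for all Lipschitz hypernetworks, for odd as well as even $D$; (3) a matching conditional lower bound. The last shows that the $\tilde O(k)$ guarantee of Shamsian et al. cannot in general be attained efficiently.

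Section 2 reviews earlier work and Section 3 describes the method. Sections 4 and 5 state the upper and lower bounds. All proofs are in Appendix A.

## 2. Related Work

### 2.1 Personalized Federated Learning

Shared linear representations can be learned efficiently (Tripuraneni et al., 2021; Collins et al., 2021; Even & Massoulié, 2025; Cai et al., 2026). The cost of fitting a new client is then governed by the dimension of the subspace spanned by the models. For $K$ clusters of regression tasks, Kong et al. (2020) and Jain et al. (2023) use about $\sqrt K$ examples per client, and Diakonikolas et al. (2025) use $K^{\eta}$. These methods need at least one client per cluster. The bounds for sparse coding (Maurer et al., 2013) and for hypernetworks (Shamsian et al., 2021; Scott et al., 2024) do not come with a method that provably finds the best shared model.

### 2.2 Learning Nonlinear Generators

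Chen et al. (2023) learn polynomial transformations of a Gaussian from noiseless outputs, in a smoothed setting. Soh & Chandrasekaran (2019) learn semidefinite regularizers, a problem close to our quadratic case, and prove local convergence under a generative model. Fefferman et al. (2026) denoise manifold data in a PCA subspace whose size can be exponential in the intrinsic dimension. Hazan & Ma (2016) use sum-of-squares relaxations for improper unsupervised learning. We know of no earlier polynomial-time guarantee that improves on linear sharing for general Lipschitz hypernetworks.

### 2.3 Convex Relaxations and Tensors

Learning a regularizer by a jointly convex program is the idea of Argyriou et al. (2008), whose method is essentially the first level of ours. Turning a sum-of-squares certificate into a generalization bound is due to Barak & Moitra (2016). Their Cauchy–Schwarz certificate for odd-order tensors, also used by Hopkins et al. (2015), is our starting point. We borrow heavy–light decompositions from Guruswami et al. (2022) and reweighting from Hsieh et al. (2023).

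Those works treat tensors with independent entries or signs. An arbitrary hypernetwork produces arbitrary correlations, and handling them is our main technical step. The dependence of the exponent on the accuracy resembles the staircase that Ghorbani et al. (2021) found for kernel methods.

## 3. Method

We first set up the learning problem, and then describe the regularizers and how they are trained.

### 3.1 Problem Formulation

Clients are drawn independently from a population. A client is a distribution $\mathcal P$ over examples $(x,y)$ with $x\in\mathbb R^d$, and it holds a sample $\mathcal S$ of $m$ independent examples. Its risk is

$$\mathcal L_{\mathcal P}(\theta)=\mathbb E_{\mathcal P}\,\psi(\langle\theta,x\rangle,y)+\tfrac\mu2\|\theta\|^2 .$$

Here $\mu\ge0$, and $\psi$ is convex and 1-Lipschitz in its first argument, as the logistic, hinge and absolute losses are. We normalize $\psi(0,y)=0$ and write $\hat{\mathcal L}_{\mathcal S}$ for the empirical risk.

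Throughout, $\gamma$ is a standard Gaussian vector and $\xi$ is an independent random sign. We assume that every client satisfies

$$\mathbb E f(\xi x)\le\mathbb E f(\sigma\gamma)\quad\text{for all convex } f. \tag{1}$$

Up to an absolute constant in $\sigma$, this says that $x$ is sub-Gaussian (van Handel, 2025). Our proofs use only (1). Covariate and label distributions may otherwise differ arbitrarily between clients.

A *comparator* is a random model $\theta^\circ$ jointly distributed with $\mathcal P$, and independent of $\mathcal S$ given $\mathcal P$. The main example is $\theta^\circ=h(v)$, where $v$ is the embedding assigned to the client. We do not require $\theta^\circ$ to minimize the client's risk.

### 3.2 Sum-of-Squares Regularizers

Fix a level $t\ge2$ that is a power of two. Let $\Sigma_t$ be the set of sums of squares of polynomials of degree at most $t$ in $z\in\mathbb R^d$. A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2t$, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}\ge0$ on $\Sigma_t$. Each $p\in\Sigma_t$ defines a regularizer

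$$\Omega_p(\theta)=\max\Big\{0,\ \sup_{\tilde{\mathbb E}}\tilde{\mathbb E}\big[\langle\theta,z\rangle-p(z)\big]\Big\}.$$

This function is jointly convex in $(\theta,p)$ and vanishes at $\theta=0$. Evaluation at a point is a pseudo-expectation, so

$$\langle\theta,z\rangle\le\Omega_p(\theta)+p(z)\quad\text{for all }\theta,z. \tag{2}$$

The *level-$t$ width* of a random model $\theta$ is

$$w_t(\theta)=\inf_{p\in\Sigma_t}\big\{\mathbb E\,\Omega_p(\theta)+\mathbb E\,p(\gamma)\big\}.$$

By (2), it bounds $\mathbb E\langle\theta,\gamma\rangle$ under every coupling of $\theta$ and $\gamma$. It is thus a certified version of Fernique's distributional form of the Gaussian width.

### 3.3 Training

Let $H(z)\in\mathbb R^N$ list the orthonormal Hermite polynomials of degree at most $t$, so that $N\le(d+1)^t$. The elements of $\Sigma_t$ are the polynomials $p=H^\top GH$ with $G\succeq0$, and $\mathbb E\,p(\gamma)=\operatorname{tr}G$. We write $\Omega_G$ for $\Omega_p$. Given a norm bound $B$ and an accuracy $\epsilon$, set

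$$\lambda=\frac{2\sigma}{\sqrt m},\qquad R=\frac{4\sigma B^2}{\epsilon},\qquad \kappa=\frac{\epsilon}{8\lambda N},\qquad \rho=\frac{R^2}{\kappa^2}.$$

The server searches over $\mathcal G=\{G\succeq\kappa I:\operatorname{tr}G\le2B\sqrt d+2\kappa N\}$. Let $\mathcal M$ be the set of moment matrices $M=\tilde{\mathbb E}HH^\top$ with $\operatorname{tr}M\le\rho$, where we now also allow $0\le\tilde{\mathbb E}1\le1$. Write $\bar z(M)=\tilde{\mathbb E}z$. A client's objective is

$$f_{\mathcal S}(G)=\max_{M\in\mathcal M}\Big\{\lambda\langle G,I-M\rangle+\min_{\|\theta\|\le R}\big[\hat{\mathcal L}_{\mathcal S}(\theta)+\lambda\langle\theta,\bar z(M)\rangle\big]\Big\}. \tag{3}$$

**Algorithm 1: pFedSoS**

1. Set $G_1=\kappa I$.
2. For $i=1,\dots,n$, a fresh client solves (3) at $G_i$ and returns a maximizer $M_i$. The server projects $G_i-\alpha\lambda(I-M_i)$ onto $\mathcal G$ to obtain $G_{i+1}$, where $\alpha$ is a step size.
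3. Let $\bar G$ be the average of $G_1,\dots,G_n$.
4. A novel client outputs $\hat\theta\in\arg\min_{\|\theta\|\le R}\ \hat{\mathcal L}_{\mathcal S}(\theta)+\lambda\Omega_{\bar G}(\theta)$.

Every step is a convex program in $\operatorname{poly}(N)$ variables. We count real arithmetic operations and evaluations of $\psi$ and its subgradients.

## 4. Analysis

We first bound the risk of a novel client in terms of the width. We then compute the width for two classes of hypernetworks.

### 4.1 Generalization

**Theorem 1.** *There is a choice of $\alpha$ and of $n=\operatorname{poly}(d^t,\sigma,B,1/\epsilon)$ for which Algorithm 1 runs in polynomial time for fixed $t$, and every comparator with $\mathbb E\|\theta^\circ\|^2\le B^2$ satisfies*

$$\mathbb E\,\mathcal L_{\mathcal P}(\hat\theta)\le\mathbb E\,\mathcal L_{\mathcal P}(\theta^\circ)+\frac{2\sigma\,w_t(\theta^\circ)}{\sqrt m}+\epsilon .$$

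About $w_t^2$ examples per client therefore suffice. The algorithm does not depend on the comparator, so it enjoys the best bound that any level-$t$ certificate gives for any hypernetwork.

### 4.2 Lipschitz Hypernetworks

**Theorem 2.** *Let $k,D\ge2$. Let $h:\mathbb R^k\to\mathbb R^d$ be $L$-Lipschitz, let the embeddings have marginal law $v\sim\mathcal N(0,I_k/k)$, and suppose that $\mathbb E\|h(v)\|^2\le B^2$. Then Algorithm 1 satisfies*

$$\mathbb E\,\mathcal L_{\mathcal P}(\hat\theta)\le\mathbb E\,\mathcal L_{\mathcal P}(h(v))+\frac{\sigma L}{\sqrt{D+1}}+C_{D,t}\,\sigma\,\frac{B+L\,k^{D/4+D/(2t)}}{\sqrt m}+\epsilon .$$

*If $\mathcal L_{\mathcal P}$ is $\beta$-smooth and is minimized at $h(v)$, then $\sigma L/\sqrt{D+1}$ can be replaced by $\beta L^2/(2(D+1))$.*

The embeddings are scaled to have length close to one. Neither $d$ nor the size of $h$ enters the bound. Other embedding laws are covered if they are Lipschitz images of a Gaussian,ature since the map can be absorbed into $h$.

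The proof expands $h$ in Hermite polynomials and applies the next result to each term. A random vector $u$ is *isotropic* if $\mathbb E\,uu^\top=I$.

**Proposition 1.** *Let $u_0\in\mathbb R^k$, $u_1\in\mathbb R^{W_1}$ and $u_2\in\mathbb R^{W_2}$ be independent and isotropic, with $W_1,W_2\le W$. Let $T$ be a multilinear map into $\mathbb R^d$.*

*(a) If $T$ is bilinear, then $w_t(T(u_1,u_2))\le C_t\,W^{1/2+1/(2t)}\|T\|_F$.*

*(b) If $T$ is trilinear and $2\le k\le W$, then $w_t(T(u_0,u_1,u_2))\le C_t\,k^{1/4}W^{1/2+1/t}\|T\|_F$.*

Merging $u_0$ with $u_1$ and applying (a) would give $k^{1/2}$ in place of $k^{1/4}$. The improvement in (b) is what makes Theorem 2 sharp for odd $D$.

### 4.3 Polynomial Hypernetworks

For polynomial hypernetworks, the embedding distribution can be arbitrary and there is no approximation term.

**Theorem 3.** *Let $D\ge2$ and $h(v)=Av^{\otimes D}$ with $\|A\|_{\rm op}\le B$. For every assignment of embeddings $v\in\mathbb R^k$ with $\|v\|\le1$,*

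$$\mathbb E\,\mathcal L_{\mathcal P}(\hat\theta)\le\mathbb E\,\mathcal L_{\mathcal P}(h(v))+C_t\,\sigma B\,\frac{k^{D/4+D/(2t)}}{\sqrt m}+\epsilon .$$

Lower-order terms are obtained by holding one coordinate of $v$ fixed. The class contains networks built from spectrally normalized linear layers and coordinatewise products. For quadratic hypernetworks, $k^{1+2/t}$ examples suffice. This nearly matches the $k$ examples needed to fit an embedding when $h$ is known.

## 5. Computational Limits

### 5.1 The Denoising Model

In the denoising model, a client observes $m$ independent vectors $x\sim\mathcal N(h(v),I_d)$, and the error is $\mathbb E\|\hat\theta-h(v)\|^2$. This is the setting in which Shamsian et al. compare hypernetworks with PCA. Our lower bound rests on the hardness of tensor PCA (Montanari & Richard, 2014).

**Conjecture 1.** *Fix $D\ge2$ and $\eta>0$. Let $u$ be uniform on the unit sphere of $\mathbb R^k$, and let $Z\in(\mathbb R^k)^{\otimes D}$ be standard Gaussian. Every polynomial-time test between $Z$ and $k^{D/4-\eta}u^{\otimes D}+Z$ has advantage $o(1)$.*

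For $D=2$ this holds for all tests. For $D\ge3$ it is supported by sum-of-squares and low-degree lower bounds (Hopkins et al., 2017; Kunisky et al., 2019).

**Theorem 4.** *Fix $D\ge2$, $\eta>0$, $0<L\le B$ and $L^2/(D+1)<\epsilon<L^2/D$. Consider $L$-Lipschitz hypernetworks with $\|h\|\le B$ and $v\sim\mathcal N(0,I_k/k)$.*

*(a) Algorithm 1 reaches error $\epsilon$ for all of them, with $m=O(k^{D/2+\eta})$ and with $\operatorname{poly}(d,k)$ clients and time.*

*Moreover, for $d=k^D$ and all large $k$, there is an explicit such $h$ for which the following hold, even when $h$ is known.*

*(b) Under Conjecture 1, no polynomial-time algorithm reaches error $\epsilon$ with $m\le k^{D/2-\eta}$.*

*(c) Every estimator that is affine in the client's sample mean needs $m=\Omega(k^D)$.*

Part (c) covers projection onto a learned subspace and ridge regression in a learned metric. Together, (a) and (b) show that knowing the hypernetwork does not change the optimal exponent.

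### 5.2 Arbitrary Embeddings

Theorem 2 needs some assumption on the embeddings. The following argument is in the spirit of Chen et al. (2022).

**Proposition 2.** *Assume that pseudorandom generators of arbitrary polynomial stretch exist, and let $d=k^C$ for a fixed $C$. There are a 1-Lipschitz hypernetwork and a distribution of unit embeddings, with $\|h(v)\|=1/2$, for which every polynomial-time algorithm with $m=o(d)$ has denoising error at least $1/4-o(1)$.*

## 6. Conclusion

Nonlinear hypernetworks offer a real advantage over PCA, and a convex program obtains it without fitting a hypernetwork. Under the tensor PCA conjecture, the advantage is a square root in the number of examples per client, up to a factor $k^\eta$.

The results have clear limits. The running time is $d^{O(D/\eta)}$ and the messages have size $d^{O(t)}$, so the method is not practical and gives up the low communication cost of hypernetwork training. The client losses must be convex. It remains open whether the factor $k^\eta$ can be removed in polynomial time, and whether gradient training of an actual hypernetwork reaches the exponent $D/2$.

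## A. Proof of Results

Constants $C_t$ depend only on $t$ and may change from line to line. For matrices, $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_j$ are the operator, nuclear and Schatten-$j$ norms. We often use $(\tilde{\mathbb E}q)^2\le\tilde{\mathbb E}q^2$, which holds when $\deg q\le t$.

**Lemma 1.** *The width has the following properties.*

1. *It is subadditive and positively homogeneous.*
2. *$w_t(\mathbb E[\theta\mid\mathcal F])\le w_t(\theta)$ for every $\sigma$-field $\mathcal F$.*
3. *$w_t(A\theta)\le\|A\|\,w_t(\theta)$ for every matrix $A$.*
4. *Let $p\in\Sigma_t$ and $j\ge2$, and let $X,X'\ge0$ be random variables. If almost surely $\tilde{\mathbb E}\langle\theta,z\rangle\le X'+X(\tilde{\mathbb E}p)^{1/j}$ for all $\tilde{\mathbb E}$, then*
$$w_t(\theta)\le\mathbb EX'+2(\mathbb EX^2)^{1/2}(\mathbb E\,p(\gamma))^{1/j}.$$

*Proof.* Part 1 follows from $\Omega_{p+p'}(\theta+\theta')\le\Omega_p(\theta)+\Omega_{p'}(\theta')$ and $\Omega_{sp}(s\theta)=s\Omega_p(\theta)$ for $s>0$. Part 2 is Jensen's inequality.

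For part 3, assume $\|A\|\le1$ and let $\zeta\sim\mathcal N(0,I-A^\top A)$. Given $p$, put $p'(z)=\mathbb E_\zeta\,p(A^\top z+\zeta)$. This is a sum of squares with the same Gaussian mean as $p$. The functional $q\mapsto\tilde{\mathbb E}\,\mathbb E_\zeta\,q(A^\top z+\zeta)$ is a pseudo-expectation, so $\Omega_{p'}(A\theta)\le\Omega_p(\theta)$.

For part 4, rescale so that $\mathbb EX^2=\mathbb E\,p(\gamma)=1$, and use $X(\tilde{\mathbb E}p)^{1/j}\le(X^2+1+\tilde{\mathbb E}p)/2$. ∎

Taking $p=\|z\|^2$ in part 4 gives $w_t(\theta)\le2(d\,\mathbb E\|\theta\|^2)^{1/2}$. For a deterministic $\theta$, taking $p=\langle\theta,z\rangle^2$ gives $w_t(\theta)\le2\|\theta\|$.

An *arrangement* of a family of matrices $(Y_i)$ or $(Y_{ii'})$ is a block matrix in which each index is used either as a block row index or as a block column index. The first family has two arrangements and the second has four. We call an arrangement of $(Y_{ii'})$ *mixed* if $i$ and $i'$ are on different sides.

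**Lemma 2.** *Let $Y(z)=\sum_iz_iY_i$ and $j=2t$, or let $Y(z)=\sum_{i,i'}(z_iz_{i'}-\delta_{ii'})Y_{ii'}$ and $j=t$. Suppose that every arrangement has operator norm at most $\nu$ and squared Frobenius norm at most $r\nu^2$. Then there is $p\in\Sigma_t$ with $(\mathbb E\,p(\gamma))^{1/j}\le C_t\,r^{1/j}\nu$ such that*

$$\tilde{\mathbb E}\,u^\top Y(z)u'\le\|u\|\|u'\|(\tilde{\mathbb E}p)^{1/j}\quad\text{for all }u,u',\tilde{\mathbb E}.$$

*Proof.* Let $\mathcal Y=\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)$ and $p=\|\mathcal Y^{j/2}\|_F^2=2\|Y\|_j^j$. The entries of $\mathcal Y^{j/2}$ have degree at most $t$, so $p\in\Sigma_t$. For unit $u,u'$, put $s=(u,u')/\sqrt2$, so that $s^\top\mathcal Ys=u^\top Yu'$. Completing $s$ to an orthonormal basis shows that

$$(\tilde{\mathbb E}\,s^\top\mathcal Y^ls)^2\le\tilde{\mathbb E}\|\mathcal Y^ls\|^2=\tilde{\mathbb E}\,s^\top\mathcal Y^{2l}s\qquad(l=1,2,4,\dots,j/2),$$

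and that $\tilde{\mathbb E}\|\mathcal Y^{j/2}s\|^2\le\tilde{\mathbb E}p$. Chaining these bounds gives the stated inequality.

The noncommutative Khintchine inequality (Lust-Piquard, 1986) states that, for $j\ge2$, the quantity $(\mathbb E\|\sum_i\gamma_iY_i\|_j^j)^{1/j}$ is at most $C_j$ times the larger Schatten-$j$ norm of the two arrangements. Under our hypotheses, every arrangement has Schatten-$j$ norm at most $r^{1/j}\nu$. This settles the linear case.

In the quadratic case, let $\gamma'$ be an independent copy of $\gamma$. Then

$$Y(\gamma)=\mathbb E_{\gamma'}\sum_{i,i'}(\gamma_i+\gamma'_i)(\gamma_{i'}-\gamma'_{i'})Y_{ii'}.$$

The Gaussian vectors $\gamma+\gamma'$ and $\gamma-\gamma'$ are independent. Apply Jensen's inequality, and then the Khintchine inequality once for each vector, as in Haagerup & Pisier (1993). This produces the four arrangements. ∎

### Proof for Theorem 1

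Let $G\in\mathcal G$ and $\|\theta\|\le R$. Every moment matrix with $\tilde{\mathbb E}1\le1$ satisfies $\|\bar z(M)\|^2\le\operatorname{tr}M$. Hence

$$\langle\theta,\bar z(M)\rangle-\langle G,M\rangle\le R\sqrt{\operatorname{tr}M}-\kappa\operatorname{tr}M,$$

which is negative when $\operatorname{tr}M>\rho$. If $\tilde{\mathbb E}1=0$, then $\bar z(M)=0$ and the left side is nonpositive. So the maximum of the left side over $\mathcal M$ is $\Omega_G(\theta)$. By the minimax theorem,

$$f_{\mathcal S}(G)=\lambda\operatorname{tr}G+\min_{\|\theta\|\le R}\big[\hat{\mathcal L}_{\mathcal S}(\theta)+\lambda\Omega_G(\theta)\big].$$

Let $f(G)=\mathbb E f_{\mathcal S}(G)$, where the expectation is over the client and its sample.

*The risk is at most $f$.* Fix $G$ and $\mathcal P$, and take suprema over $\|\theta\|\le R$. Then

$$\begin{aligned}
\mathbb E\sup_\theta\big[\mathcal L_{\mathcal P}-\hat{\mathcal L}_{\mathcal S}-\lambda\Omega_G\big](\theta)
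&\le\mathbb E\sup_\theta\Big[\tfrac2m\sum_l\xi_l\,\psi(\langle\theta,x_l\rangle,y_l)-\lambda\Omega_G(\theta)\Big]\\
&\le\mathbb E\sup_\theta\Big[\tfrac2m\sum_l\xi_l\langle\theta,x_l\rangle-\lambda\Omega_G(\theta)\Big]\\
&\le\lambda\,\mathbb E\sup_\theta\big[\langle\theta,\gamma\rangle-\Omega_G(\theta)\big]\ \le\ \lambda\operatorname{tr}G .
\end{aligned}$$

The first step is symmetrization. The second is the contraction inequality, which removes 1-Lipschitz functions from a Rademacher supremum also in the presence of an additive offset (Meir & Zhang, 2003). The third applies (1) to one example at a time, and the last is (2). So a novel client that uses $G$ has expected risk at most $f(G)$.

*The minimum of $f$ is small.* Choose $G_0\succeq0$ with $\operatorname{tr}G_0+\mathbb E\,\Omega_{G_0}(\theta^\circ)\le w_t(\theta^\circ)+\kappa N$. Since $w_t(\theta^\circ)\le2B\sqrt d$, the matrix $G=G_0+\kappa I$ lies in $\mathcal G$.

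Let $\theta'=\theta^\circ\mathbf 1\{\|\theta^\circ\|\le R\}$. Then $\Omega_G(\theta')\le\Omega_{G_0}(\theta^\circ)$. Assumption (1) gives $\mathbb E|\langle\theta,x\rangle|\le\sigma\|\theta\|$, so passing from $\theta^\circ$ to $\theta'$ raises the expected risk by at most $\sigma B^2/R=\epsilon/4$. As $2\lambda\kappa N=\epsilon/4$,

$$f(G)\le\mathbb E\,\mathcal L_{\mathcal P}(\theta^\circ)+\lambda w_t(\theta^\circ)+\epsilon/2 .$$

*The algorithm minimizes $f$.* By (3), $f_{\mathcal S}$ is a maximum of affine functions. An $\epsilon/8$-approximate maximizer $M$ gives an $\epsilon/8$-subgradient $\lambda(I-M)$, whose norm is at most $\ell=\lambda(\sqrt N+\rho)$. The diameter of $\mathcal G$ is at most $\Delta=4B\sqrt d+4\kappa N$. With $\alpha=\Delta/(\ell\sqrt n)$, the standard bound for projected stochastic subgradient descent gives

$$\mathbb E f(\bar G)\le\min_{\mathcal G}f+\Delta\ell/\sqrt n+\epsilon/8 .$$

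Take $n=\lceil(8\Delta\ell/\epsilon)^2\rceil$, and solve the novel client's problem to accuracy $\epsilon/8$. The errors sum to less than $\epsilon$. Each convex program is solved to the required accuracy in polynomial time by the ellipsoid method. ∎

### Proof for Proposition 1

By homogeneity we may assume $\|T\|_F\le1$.

**Part (a).** Write the $i$-th output as $u_1^\top T_iu_2$, and set

$$\Gamma_1=I+W\sum_iT_iT_i^\top,\qquad \Gamma_2=I+W\sum_iT_i^\top T_i,\qquad Y_i=\Gamma_1^{-1/2}T_i\Gamma_2^{-1/2}.$$

Both $\sum_iY_iY_i^\top$ and $\sum_iY_i^\top Y_i$ are at most $I/W$, and $\sum_i\|Y_i\|_F^2\le1$. So Lemma 2 applies with $\nu=W^{-1/2}$ and $r=W$. We have

$$\langle T(u_1,u_2),z\rangle=(\Gamma_1^{1/2}u_1)^\top Y(z)(\Gamma_2^{1/2}u_2).$$

By independence, $X=\|\Gamma_1^{1/2}u_1\|\|\Gamma_2^{1/2}u_2\|$ satisfies $\mathbb EX^2=\operatorname{tr}\Gamma_1\operatorname{tr}\Gamma_2\le4W^2$. Lemma 1(4) completes the proof.

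**Part (b).** Write $T=(T_{iabc})$, where $i$ indexes the output and $a,b,c$ index $u_0,u_1,u_2$. For a tensor $Z$ of this shape, let $w(Z)=w_t(Z(u_0,u_1,u_2))$. Let $Z^{[1]}$ be the matrix with rows $(a,b)$ and columns $(i,c)$, and let $Z^{[2]}$ be the matrix with rows $(a,c)$ and columns $(i,b)$. Put

$$S=W_1W_2,\qquad K^2=\sqrt k\,W,\qquad \tau^2=\frac{W}{\sqrt k\,S},\qquad F=W^{1/t}.$$

Since $S\le W^2$, we have $1/\tau\le K$ and $\tau^2\ge(kS)^{-1/2}$. Our goal is $w(T)\le C_tFK$. Steps 1 and 2 treat two special kinds of tensors, and Steps 3 and 4 reduce the general case to them.

*Step 1: small nuclear norm.* For every $Z$ and $e\in\{1,2\}$,

$$w(Z)\le C_t\sqrt F\,\big(\sqrt W\|Z\|_F+\|Z^{[e]}\|_*\big). \tag{4}$$

Take $e=1$; the other case is symmetric. Split the singular value decomposition of $Z^{[1]}$ into consecutive blocks of $W$ terms, in decreasing order. Each block is bilinear in $u_2$ and in at most $W$ orthonormal coordinates of the isotropic vector $u_0\otimes u_1$, so part (a) applies to it. The first block has Frobenius norm at most $\|Z\|_F$. Each later block has Frobenius norm at most $W^{-1/2}$ times the nuclear norm of the block before it. Summing gives (4).

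*Step 2: small operator norms.* We show that

$$\|T\|_F\le1,\quad\|T^{[1]}\|\le\tau,\quad\|T^{[2]}\|\le\tau\quad\Longrightarrow\quad w(T)\le C_tFK. \tag{5}$$

Let $T_{ia}$ be the matrix $(T_{iabc})_{b,c}$, and let $J_{aa'}=\sum_i\langle T_{ia},T_{ia'}\rangle$. Put $\Gamma_0=I+kJ$. Apply $\Gamma_0^{-1/2}$ to the index $a$ of $T$, and replace $u_0$ by $\Gamma_0^{1/2}u_0$. This leaves $\theta=T(u_0,u_1,u_2)$ unchanged and does not increase any norm in (5). After the replacement,

$$J\preceq I/k,\qquad\operatorname{tr}J\le1,\qquad\mathbb E\|u_0\|^2\le2k .$$

Define $\phi_a(z)=\sum_iz_i\,u_1^\top T_{ia}u_2$ and $Y_{ii'}=\sum_aT_{ia}\otimes T_{i'a}^\top$, and let $Y(z)$ be the quadratic matrix of Lemma 2. Then $\langle\theta,z\rangle=\sum_a(u_0)_a\phi_a(z)$. With $\omega=\sum_{i,a}(u_1^\top T_{ia}u_2)^2$, we obtain

$$\tilde{\mathbb E}\langle\theta,z\rangle\le\|u_0\|\Big(\tilde{\mathbb E}\sum_a\phi_a^2\Big)^{1/2},\qquad\sum_a\phi_a^2=\omega+(u_1\otimes u_2)^\top Y(z)(u_2\otimes u_1). \tag{6}$$

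The entry of $Y_{ii'}$ in row $(b,c')$ and column $(c,b')$ is $\sum_aT_{iabc}T_{i'ab'c'}$. Consider the arrangement with row index $i$ and column index $i'$. Its bilinear form at arrays $U,V$ is

$$\sum_{a,c,c'}\Big(\sum_{i,b}T_{iabc}U_{ibc'}\Big)\Big(\sum_{i',b'}T_{i'ab'c'}V_{i'cb'}\Big)\le\|T^{[2]}\|^2\|U\|_F\|V\|_F. \tag{7}$$

In the same way, the other mixed arrangement has norm at most $\|T^{[1]}\|^2$.

We control the two remaining arrangements by reweighting. Note that $\sum_{i,i'}\|Y_{ii'}\|_F^2=\|J\|_F^2\le1/k$. So the matrices

$$\Gamma_1=I+kS\sum_{i,i'}Y_{ii'}Y_{ii'}^\top,\qquad\Gamma_2=I+kS\sum_{i,i'}Y_{ii'}^\top Y_{ii'}$$

have trace at most $2S$. For the family $\Gamma_1^{-1/2}Y_{ii'}\Gamma_2^{-1/2}$, the unmixed arrangements have norm at most $(kS)^{-1/2}\le\tau^2$. The mixed ones still have norm at most $\tau^2$. The squared Frobenius norm is at most $1/k\le W^2\tau^4$.

Lemma 2 therefore gives $p\in\Sigma_t$ with $(\mathbb E\,p(\gamma))^{1/t}\le C_tF^2\tau^2$. Put $X=\|\Gamma_1^{1/2}(u_1\otimes u_2)\|\,\|\Gamma_2^{1/2}(u_2\otimes u_1)\|$. By (6),

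$$\tilde{\mathbb E}\langle\theta,z\rangle\le\|u_0\|\sqrt\omega+\|u_0\|\sqrt X\,(\tilde{\mathbb E}p)^{1/(2t)} .$$

Here $\mathbb E\omega\le1$, and $\mathbb EX\le2S$ by Cauchy–Schwarz. Also $u_0$ is independent of $X$. Lemma 1(4) gives $w(T)\le\sqrt{2k}+C_tF\sqrt{kS}\,\tau$. Since $\sqrt{kS}\,\tau=K\ge\sqrt k$, this proves (5).

*Step 3: limiting cancellation.* Let $Z_1,Z_2$ be any two tensors, and write $n_e=\|Z_e^{[e]}\|_*$. We claim that there are orthogonal projections $Q_1$ on the index $b$ and $Q_2$ on the index $c$, with coranks less than $W_1/F$ and $W_2/F$, such that $Q=Q_1Q_2$ satisfies

$$|\langle QZ_1,QZ_2\rangle|\le Fn_1n_2/\sqrt S. \tag{8}$$

This is an elementary relative of the monogamy of entanglement. By the singular value decomposition, write

$$(Z_1)_{iabc}=\sum_l(E_l)_{ab}(G_l)_{ic},\qquad(Z_2)_{iabc}=\sum_{l'}(E'_{l'})_{ac}(G'_{l'})_{ib},$$

where $\sum\|E_l\|_F^2=\sum\|G_l\|_F^2=n_1$ and $\sum\|E'_{l'}\|_F^2=\sum\|G'_{l'}\|_F^2=n_2$.

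The matrix $\sum_lE_l^\top E_l$ has trace $n_1$. Let $Q_1$ project onto its eigenvectors with eigenvalue at most $Fn_1/W_1$. Fewer than $W_1/F$ eigenvectors are excluded. Define $Q_2$ in the same way from $\sum_{l'}E_{l'}'^\top E'_{l'}$, with threshold $Fn_2/W_2$. Then

$$\langle QZ_1,QZ_2\rangle=\sum_{l,l'}\big\langle E_lQ_1G_{l'}'^\top,\ E'_{l'}Q_2G_l^\top\big\rangle .$$

The squared Frobenius norms of the first factors sum to at most $(Fn_1/W_1)\,n_2$. Those of the second factors sum to at most $(Fn_2/W_2)\,n_1$. Cauchy–Schwarz gives (8).

*Step 4: the general case.* Let $T_0$ be the Frobenius projection of $T$ onto the convex set

$$\mathcal C=\{V:\|V^{[1]}\|\le\tau,\ \|V^{[2]}\|\le\tau\},$$

and let $Z=T-T_0$. Since $0\in\mathcal C$, both $T_0$ and $Z$ have Frobenius norm at most one. The optimality of $T_0$ gives $\sup_{V\in\mathcal C}\langle Z,V\rangle=\langle Z,T_0\rangle\le1$.

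The dual of a maximum of two norms is the infimal convolution of their duals. Hence $Z=Z_1+Z_2$ with $\|Z_1^{[1]}\|_*+\|Z_2^{[2]}\|_*\le1/\tau$.

The tensors $Z_1$ and $Z_2$ may be large and nearly cancel, so (4) is not yet useful. Take $Q$ from Step 3. Then

$$\|QZ_1\|_F^2+\|QZ_2\|_F^2=\|QZ\|_F^2-2\langle QZ_1,QZ_2\rangle\le1+\frac{2F}{\tau^2\sqrt S}\le3F\sqrt k .$$

Applying $Q$ increases neither the operator norm nor the nuclear norm of either matrix form. So (4) gives $w(QZ_e)\le C_tFK$ for $e=1,2$, and (5) gives $w(QT_0)\le C_tFK$. By subadditivity,

$$w(T)\le C_tFK+w\big((I-Q_1)T\big)+w\big(Q_1(I-Q_2)T\big).$$

The last two tensors have Frobenius norm at most one. The first depends on fewer than $W_1/F$ orthonormal coordinates of $u_1$, and the second on fewer than $W_2/F$ orthonormal coordinates of $u_2$. These coordinates are again isotropic, so we can recurse with $k,W,F,K$ fixed.

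At each level, the product $W_1W_2$ falls by a factor of more than $F$. After $2t$ levels it is less than $W^2/F^{2t}=1$, so the remaining tensors vanish. The recursion has fewer than $2^{2t}$ nonzero nodes, and therefore $w(T)\le C_tFK$. ∎

### Proof for Theorem 2

Let $g=\sqrt k\,v$, and expand $h(v)=\sum_{j\ge0}h_j(g)$ into Hermite components. As a function of $g$, the map $h$ is $L/\sqrt k$-Lipschitz. Its Jacobian has $k$ columns, so its squared Frobenius norm is at most $L^2$. Hence $\sum_jj\,\mathbb E\|h_j\|^2\le L^2$. The comparator $\theta^\circ=\sum_{j\le D}h_j$ therefore satisfies

$$\mathbb E\|\theta^\circ-h(v)\|^2\le\frac{L^2}{D+1},\qquad\mathbb E\|\theta^\circ\|^2\le\mathbb E\|h(v)\|^2. \tag{9}$$

Fix $1\le j\le D$. Write $h_j=A_j\mathrm{He}_j(g)/\sqrt{j!}$, where $\mathrm{He}_j$ is the Hermite tensor and $A_j$ is symmetric in its input indices. Then $\|A_j\|_F^2=\mathbb E\|h_j\|^2\le L^2$.

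Realize $g=(g_1+\dots+g_j)/\sqrt j$ with independent standard Gaussians $g_l$. For vectors $s_1,\dots,s_j$ with sum $s$,

$$\mathbb E\Big[\prod_le^{\langle s_l,g_l\rangle-\|s_l\|^2/2}\ \Big|\ g\Big]=e^{\langle s,g\rangle/\sqrt j-\|s\|^2/(2j)} .$$

Comparing the terms that are linear in every $s_l$ gives $\mathbb E[g_1\otimes\dots\otimes g_j\mid g]=j^{-j/2}\mathrm{He}_j(g)$. So $h_j=\mathbb E[T(g_1,\dots,g_j)\mid g]$ for a multilinear $T$ with $\|T\|_F\le e^{j/2}L$. By Lemma 1(2), it suffices to bound the width of $T(g_1,\dots,g_j)$.

Tensor products of disjoint groups of the $g_l$ are independent and isotropic. We apply Proposition 1 as follows.

- For $j=1$, use (a) with $u_2=1$ and $W=k$.
- For even $j$, use (a) with $W=k^{j/2}$.
- For odd $j\ge3$, use (b) with $W=k^{(j-1)/2}$.

In every case the width is at most $C_{D,t}Lk^{D/4+D/(2t)}$. The constant term $h_0$ has width at most $2B$. Summing over $j$ bounds $w_t(\theta^\circ)$, and we apply Theorem 1.

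It remains to compare $\theta^\circ$ with $h(v)$. By (1) and (9), replacing $h(v)$ with $\theta^\circ$ raises the expected $\psi$-term by at most $\sigma L/\sqrt{D+1}$, and does not raise the expected quadratic term. If $h(v)$ minimizes a $\beta$-smooth risk, the increase is at most $\frac\beta2\mathbb E\|\theta^\circ-h(v)\|^2$, and (9) applies again. ∎

### Proof for Theorem 3

By Theorem 1 and Lemma 1(3), it suffices to show that $w_t(v^{\otimes D})\le C_tk^{D/4+D/(2t)}$. Let $W=k^{\lfloor D/2\rfloor}$ and $u_1=u_2=v^{\otimes\lfloor D/2\rfloor}$.

If $D$ is even, reshape $z$ into a $W\times W$ matrix $Y(z)$. Then $\langle v^{\otimes D},z\rangle=u_1^\top Y(z)u_2$. Lemma 2 applies with $\nu^2=r=W$, and Lemma 1(4) gives the bound $C_tW^{1/2+1/(2t)}$.

If $D$ is odd, take $u_0=v$ and let $T$ be the identity map on $\mathbb R^k\otimes\mathbb R^W\otimes\mathbb R^W$. Relations (6) and (7) use no distributional assumption. Here $\omega\le k$ and $\|T^{[1]}\|^2=\|T^{[2]}\|^2=W$, while

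$$\sum_{i,i'}Y_{ii'}Y_{ii'}^\top=\sum_{i,i'}Y_{ii'}^\top Y_{ii'}=kW^2I .$$

Lemma 2 applies with $\nu=\sqrt k\,W$ and $r=W^2$. By (6) and Lemma 1(4), the width is at most $\sqrt k+C_tk^{1/4}W^{1/2+1/t}$. ∎

### Proof for Theorem 4

**Part (a).** Take $\psi(a,y)=-a$ and $\mu=1$. Then $\mathcal L_{\mathcal P}(\theta)-\mathcal L_{\mathcal P}(h(v))=\frac12\|\theta-h(v)\|^2$. A random sign is a conditional expectation of a $\mathcal N(0,\pi/2)$ variable, so (1) holds with $\sigma^2=1+\pi B^2/2$. Apply the smooth case of Theorem 2 with $\beta=1$, with $t\ge D/\eta$, and with an accuracy that is a small fraction of $\epsilon-L^2/(D+1)$.

**The hard hypernetwork.** Let $c=L/\sqrt D$, $u=v/\|v\|$ and $r=\min(\|v\|,1)$, and set

$$\theta=h(v)=c\,r\,u^{\otimes D},\qquad h(0)=0 .$$

The radial derivative has norm at most $c$. The derivative in a unit direction orthogonal to $u$ has norm at most $c\sqrt D$, and is orthogonal to the radial derivative. So $h$ is $L$-Lipschitz. Moreover $u$ is uniform on the sphere and independent of $r$, and $r\to1$ in probability. In particular, $\mathbb E\|\theta\|^2\to c^2>\epsilon$.

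**Part (b).** Suppose that an algorithm reaches error $\epsilon$ for infinitely many $k$. Projecting its output onto the ball of radius $c$ does not increase the error. We have $2\,\mathbb E\langle\hat\theta,\theta\rangle\ge\mathbb E\|\theta\|^2-\epsilon$. Since $\hat\theta$ is bounded, there is a constant $\delta>0$ such that $\langle\hat\theta,u^{\otimes D}\rangle\ge\delta$ with probability at least $\delta$, for infinitely many $k$.

Let $\Lambda=k^{D/4-\eta/4}$, where we may assume $\eta\le D/2$. Let $Y$ be either $Z$ or $\Lambda u^{\otimes D}+Z$. Draw an independent standard Gaussian tensor $Z'$ and form $Y_\pm=(Y\pm Z')/\sqrt2$. These are independent given $u$.

Draw $r$. For large $k$, the tensor $\sqrt2\,crY_+/\Lambda$ has noise variance at most $1/m$. Add Gaussian noise to make the variance exactly $1/m$, and treat the result as a client's sample mean. The sample mean is sufficient, so $m$ examples can be generated from it. Training clients can be simulated because $h$ is known.

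Run the algorithm, and accept if $\langle\hat\theta,Y_-\rangle\ge\sqrt\Lambda$. If $Y=Z$, then given $\hat\theta$ this statistic is a centered Gaussian with variance at most $c^2$, so the test accepts with probability $o(1)$. Otherwise the simulated client has exactly the right law, and the test accepts with probability at least $\delta-o(1)$. This contradicts Conjecture 1.

**Part (c).** Let $\Sigma$ be the covariance of $\theta$. The best affine estimator has error

$$\mathbb E\|\theta\|^2-\|\mathbb E\theta\|^2-\operatorname{tr}\big[\Sigma^2(\Sigma+I/m)^{-1}\big]\ \ge\ \mathbb E\|\theta\|^2-\|\mathbb E\theta\|^2-m\operatorname{tr}\Sigma^2 .$$

Let $\theta'$ be an independent copy of $\theta$. Both $\operatorname{tr}\Sigma^2$ and $\|\mathbb E\theta\|^4$ are at most

$$\mathbb E\langle\theta,\theta'\rangle^2\le c^4\,\mathbb E\langle u,u'\rangle^{2D}\le c^4(2D-1)!!\,k^{-D}.$$

So error at most $\epsilon$ requires $m=\Omega(k^D)$. ∎

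### Proof for Proposition 2

For some $s=\Omega(k)$, there are $2^s$ unit vectors in $\mathbb R^k$ at pairwise distance at least one. Index them by the seeds of a generator $\mathrm{Gen}:\{0,1\}^s\to\{\pm1\}^d$, and map each to $\mathrm{Gen}(\text{seed})/(2\sqrt d)$. This map is 1-Lipschitz, and Kirszbraun's theorem extends it to $\mathbb R^k$. Let the embeddings be uniform on these vectors.

Given a string $g\in\{\pm1\}^d$, simulate training clients from fresh seeds, and simulate a novel client with model $\theta=g/(2\sqrt d)$. Project the algorithm's output $\hat\theta$ onto the ball of radius $1/2$, and accept with probability $1/2+\langle\hat\theta,\theta\rangle$.

Suppose that $g$ is uniform, and let $a=1/(2\sqrt d)$. Given the sample mean $\bar x$, the posterior mean of $\theta_i$ is $a\tanh(ma\bar x_i)$. Therefore

$$\mathbb E\|\mathbb E[\theta\mid\bar x]\|^2\le da^4m(1+ma^2)=o(1),$$

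and so $\mathbb E\langle\hat\theta,\theta\rangle=o(1)$. By pseudorandomness, the same holds when $g$ comes from the generator. The error is then at least $1/4-2\,\mathbb E\langle\hat\theta,\theta\rangle=1/4-o(1)$. ∎
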